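\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Short Convergence Proof for the Centering Triangle Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Kalantari's convergence theorem for the {\it Centering Triangle Algorithm} (CTA), in exact arithmetic. The algorithm applies to a real system $Ax=b$, where $A\neq 0$ has arbitrary shape and rank. It iterates the map $F_t$ that sends a residual $r$ to the shortest vector in $r+\spn\{Hr,\dots,H^tr\}$. Here $H=AA^T$, or optionally $H=A$ if $A$ is symmetric positive semidefinite.

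Let $P$ be the orthogonal projector onto the range of $A$, and let $\kappa$ be the quotient of the extreme positive eigenvalues of $H$. The proof rests on the inequality $\Vert PF_{t+1}(r)\Vert\le \frac{\kappa-1}{\kappa+1}\Vert PF_t(r)\Vert$, which is the classical comparison with a Richardson step, made on the range of $A$. For solvable systems it gives the $O(\kappa t^{-1}\ln\varepsilon^{-1})$ iteration bound in the usual way. We show that it also gives the bounds for unsolvable systems, with the original constants, and the strict decrease and nonvanishing leading coefficient of $F_t$ up to termination. The separate arguments previously used for these statements are thus unnecessary. Two side assertions of the original formulation need correction, one for rounding and one for unsolvable systems. We give counterexamples and prove the corrected forms.
\end{abstract}

\section{Introduction} \label{sec1}

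This article concerns the iterative solution of a linear system $Ax=b$ and of its {\it normal equation} $A^TAx=A^Tb$. The matrix $A$ is real, nonzero and $m\times n$. Nothing is assumed about its rank or about the solvability of the system. We write $x_*=A^\dagger b$ for the minimum-norm solution of the normal equation. Norms are Euclidean and arithmetic is exact.

Let $H=AB$, where $B=A^T$. If $A$ is symmetric positive semidefinite (PSD), the choice $B=I$ is also allowed. In both cases $H$ is symmetric PSD and has the same range as $A$. Kalantari \cite{Kal} studied the following iteration functions under the name {\it Centering Triangle Algorithm} (CTA).

\begin{definition} \label{defF}
For $r\in\mathbb{R}^m$ and an integer $t\ge0$, let $F_t(r)$ be the vector of least norm in the affine space
\[
V_t(r)=r+\spn\{Hr,\dots,H^tr\}.
\]
In particular, $F_0(r)=r$. The {\it orbit} of $r$ is the sequence of its iterates under a fixed $F_t$. Its {\it point-wise orbit} is the sequence $F_1(r),F_2(r),\dots$.
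\end{definition}

The main result of \cite{Kal} is in Section 4.3 of that article. Theorem 11 there gives iteration bounds for the orbit, for both solvable and unsolvable systems. Its companion, Theorem 12, gives the finite termination and nondegeneracy of the point-wise orbit. The proofs begin with a form of the Kantorovich inequality, derived with Lagrange multipliers. They analyze $F_1$ and then transfer the results to $F_t$. Unsolvable systems are handled by a second, additive estimate, and the coefficients of $F_t$ by two Vandermonde factorizations. Lau and Kalantari \cite{Lau} summarize these results and test the algorithms. We know of no other proof of the complete statements.

Several individual parts, however, belong to the classical theory of Krylov subspace methods. The vector $F_t(r)$ is the residual after $t$ steps of the MINRES method of Paige and Saunders \cite{PS} for the matrix $H$. For positive definite $H$, the shortest proof of linear convergence known to us compares the optimal step with a {\it Richardson step} $r\mapsto r-\omega Hr$ of fixed length. Chebyshev polynomials give a better rate when $t\ge2$. Both arguments can be found in Greenbaum \cite[Chapters 2 and 3]{Green}. Bounding the progress of a Krylov method one step at a time is also an old idea; see Crowder and Wolfe \cite{CW} and Eisenstat et al.\ \cite{EES}.

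For singular matrices, Brown and Walker \cite{BW} proved that GMRES reaches a least-squares solution when $\range(A)=\range(A^T)$. Hayami and Sugihara \cite{HS1,HS2} analyzed such methods by splitting each vector into components in the range and orthogonal to it, and we use the same splitting. Choi et al.\ \cite{CPS} proved the termination of MINRES on singular systems through the Lanczos process. Lim et al.\ \cite{LLR} count the steps to termination by the nonzero eigenvalues present in the residual, as we do below.

\subsection{Summary of Our Results}

We prove Theorems 11 and 12 of \cite{Kal} from Definition \ref{defF}, using only basic linear algebra and the spectral theorem. The tools are the classical ones just described. In particular, for the linear rate on solvable systems taken alone, our argument is the Richardson comparison, and we do not claim to shorten it. The simplification is that the rest of the analysis reduces to this same comparison.

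Section \ref{sec2} proves the comparison in the form we need: raising the order by one contracts the range component of the residual by a fixed factor $q<1$ (Lemma \ref{lem}).

Subsection \ref{sec3.1} treats the orbit, for all $t\ge1$ at once. The bounds for unsolvable systems come from two facts about the numbers $(1-q^2)q^{2\ell}$: they are nonincreasing, and their sum is one. The proof also exhibits an iterate that meets the stopping test, where \cite{Kal} asserts only that one exists.

Subsection \ref{sec3.2} treats the point-wise orbit. Termination is a dimension count. Strict decrease and the nonvanishing of the leading coefficient follow from Lemma \ref{lem}, without determinants.

All constants of \cite{Kal} are kept or improved. Two assertions are false as printed there, and we prove them in corrected form. The logarithmic iteration bound must be rounded up when it is less than one (Example \ref{ex1}). Strict decrease requires $HF_{t-1}(r)\ne0$, rather than $F_{t-1}(r)\neq0$ (Example \ref{ex2}).

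\section{The Iteration Functions of CTA} \label{sec2}

\subsection{Algebraic Description of a Step} \label{sec2.1}

Write $F_t(r)=r-\sum_{i=1}^t\alpha_{t,i}(r)H^ir$. The coefficients solve a least-squares problem, whose optimality condition is the {\it auxiliary equation}
\begin{equation} \label{aux}
M_t(r)\alpha=\beta_t(r),\qquad M_t(r)=(r^TH^{i+j}r)_{i,j=1}^t,\qquad \beta_t(r)=(r^TH^ir)_{i=1}^t .
\end{equation}
In \cite{Kal} the solution of least norm is chosen, but any solution will do here. A {\it step of order $t$} replaces a pair $(x,r)$ by
\begin{equation} \label{step}
x'=x+B\sum_{i=1}^t\alpha_{t,i}(r)H^{i-1}r,\qquad r'=F_t(r).
\end{equation}
This is the update used in the algorithms of \cite[Section 4.4]{Kal}. (The formula for $x_k$ in Theorem 11 there has $r_k$ as a misprint for $r_{k-1}$.)

Let $L$ and $\mu$ be the largest and smallest positive eigenvalues of $H$, and set
\[
\kappa=\frac L\mu,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad c=\frac1{\kappa L}.
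\]
In \cite{Kal}, the numbers $L$, $\kappa$ and $c$ are denoted $\lambda_{\max}$, $\kappa^+$ and $c(H)$. We take $q^0=1$ even if $q=0$. Note that
\begin{equation} \label{scalar}
q\le e^{-2/\kappa},\qquad 1-q^2=\frac{4\kappa}{(\kappa+1)^2}\ge\frac1\kappa .
\end{equation}
The first inequality is trivial for $\kappa=1$. Otherwise it is $\ln\frac{1+y}{1-y}\ge2y$ at $y=1/\kappa$.

Let $P$ be the orthogonal projector onto $\range(H)=\range(A)$, so that $PH=HP=H$ and $A^TP=A^T$. Every residual $r=b-Ax$ satisfies
\begin{equation} \label{split}
(I-P)r=(I-P)b,\qquad \Vert r\Vert^2=\Vert Pr\Vert^2+\Vert (I-P)b\Vert^2 .
\end{equation}
The system $Ax=b$ is solvable exactly when $(I-P)b=0$.

\subsection{An Auxiliary Lemma on Consecutive Orders} \label{sec2.2}

\begin{lemma} \label{lem}
For every $r\in\mathbb{R}^m$ and $t\ge0$,
\[
\Vert PF_{t+1}(r)\Vert\le q\,\Vert PF_t(r)\Vert .
\]
Consequently, $\Vert PF_t(r)\Vert\le q^t\Vert Pr\Vert$.
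\end{lemma}

\begin{proof}
All vectors $v\in V_{t+1}(r)$ have the same component $(I-P)v$. Hence $F_{t+1}(r)$ minimizes $\Vert Pv\Vert$ as well as $\Vert v\Vert$ on this space. One competitor is $v=(I-\omega H)F_t(r)$, with $\omega=2/(L+\mu)$. On $\range(H)$, the symmetric matrix $I-\omega H$ has its eigenvalues in $[1-\omega L,\,1-\omega\mu]=[-q,q]$. Therefore
\[
\Vert PF_{t+1}(r)\Vert\le\Vert (I-\omega H)PF_t(r)\Vert\le q\,\Vert PF_t(r)\Vert . \qedhere
\]
\end{proof}

\section{Convergence Properties of CTA} \label{sec3}

\subsection{Convergence of the Orbit} \label{sec3.1}

The following is Theorem 11 of \cite{Kal}, with its parts numbered in the same way. It includes the first-order case, which is Theorem 9 there. We abbreviate $g(v)=v^THv$.

\begin{theorem} \label{thm1}
Let $t\ge1$, $\varepsilon>0$, $x_0\in\mathbb{R}^n$ and $r_0=b-Ax_0$. For $k\ge 0$, let $(x_k,r_k)$ be the result of $k$ steps of order $t$. For $i\ge0$, let $(x_{k,i},r_{k,i})$ be the result of $i$ further steps of order one, so that $r_{k,i}=F_1^{\circ i}(r_k)$.

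\medskip
\noindent (I) We have $r_k=b-Ax_k$ and $r_{k,i}=b-Ax_{k,i}$.

\medskip
\noindent (II) If $Ax=b$ is solvable, then $\Vert r_k\Vert\le q^{tk}\Vert r_0\Vert$.

\medskip
\noindent (III) Suppose $Ax=b$ is solvable and $\Vert r_0\Vert>\varepsilon$. Put $K=(\kappa/t)\ln(\Vert r_0\Vert/\varepsilon)$. Then $\Vert r_k\Vert\le\varepsilon$ for $k=\lceil K/2\rceil$, and this $k$ is at most $K$ whenever $K\ge1$.

\medskip
\noindent (IV) Whether or not $Ax=b$ is solvable,
\[
\Vert r_k\Vert^2\le\Vert r_0\Vert^2-c\sum_{j=0}^{k-1}\sum_{i=0}^{t-1}g(r_{j,i}).
\]

\noindent (V) Put $T=\kappa L\Vert r_0\Vert^2/\varepsilon$. Whether or not $Ax=b$ is solvable,
\[
g(r_k)\le\varepsilon\ \text{ for } k=\lfloor T\rfloor,\qquad\text{and}\qquad g(r_{k,t-1})\le\varepsilon\ \text{ for } k=\lfloor T/t\rfloor .
\]

\noindent (VI) If $\Vert r_k\Vert\le\varepsilon$, then $\Vert Ax_k-b\Vert\le\varepsilon$. If $g(r_{k,i})\le\varepsilon$ for some $i\ge0$, then
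\[
\Vert A^TAx_{k,i}-A^Tb\Vert\le
\begin{cases}
\sqrt{\varepsilon}\,\Vert A\Vert^{1/2}, & \text{if } H=A,\\
\sqrt{\varepsilon}, & \text{if } H=AA^T.
\end{cases}
\]
\end{theorem}

\begin{proof}
Applying Lemma \ref{lem} to each step gives
\begin{equation} \label{master}
\Vert Pr_{k,i}\Vert\le q^{tk+i}\Vert Pr_0\Vert .
\end{equation}
By (\ref{scalar}), every $v$ satisfies $c\,g(v)\le cL\Vert Pv\Vert^2\le(1-q^2)\Vert Pv\Vert^2$. Thus
\begin{equation} \label{weights}
c\,g(r_{k,i})\le w_{tk+i}\Vert Pr_0\Vert^2,\qquad\text{where } w_\ell=(1-q^2)q^{2\ell}.
\end{equation}

\noindent (I): Since $AB=H$, the step (\ref{step}) satisfies $A(x'-x)=r-r'$. So $Ax+r$ remains equal to $b$.

\medskip
\noindent (II): Here $Pr_k=r_k$ by (\ref{split}), so this is (\ref{master}) with $i=0$.

\medskip
\noindent (III): By (II) and (\ref{scalar}), $\Vert r_k\Vert\le e^{-2tk/\kappa}\Vert r_0\Vert$, which is at most $\varepsilon$ when $k\ge K/2$.

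\medskip
\noindent (IV): In the double sum, $tj+i$ takes each of the values $0,\dots,tk-1$ once. By (\ref{weights}), (\ref{master}) and (\ref{split}),
\[
c\sum_{j,i}g(r_{j,i})\le\sum_{\ell<tk}w_\ell\Vert Pr_0\Vert^2=(1-q^{2tk})\Vert Pr_0\Vert^2
\le\Vert Pr_0\Vert^2-\Vert Pr_k\Vert^2=\Vert r_0\Vert^2-\Vert r_k\Vert^2 .
\]

\noindent (V): The $w_\ell$ are nonincreasing and sum to one, so $w_\ell\le1/(\ell+1)$. Hence (\ref{weights}) gives $g(r_{k,i})\le\varepsilon T/(tk+i+1)$. The denominator exceeds $T$ both for $(k,i)=(\lfloor T\rfloor,0)$ and for $(k,i)=(\lfloor T/t\rfloor,t-1)$.

\medskip
\noindent (VI): Use (I). If $H=AA^T$, then $\Vert A^Tv\Vert^2=g(v)$. If $H=A$, then $\Vert A^Tv\Vert^2=v^TA^2v\le\Vert A\Vert\, g(v)$.
\end{proof}

\begin{remark} \label{remIV}
Part (IV) is the inequality that the proof in \cite{Kal} derives. The formula printed there has instead the first-order orbit inside the sum. That is, it has $g(y_{j+i})$ in place of $g(r_{j,i})$, where $y_\ell=F_1^{\circ\ell}(r_0)$. This appears to be a misprint, but that version is also true. Since $\Vert Hv\Vert^2\le Lg(v)$, we have $\Vert F_1(v)\Vert^2\le\Vert v-Hv/L\Vert^2\le\Vert v\Vert^2-g(v)/L$. Telescoping gives
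\[
c\sum_{i=0}^{t-1}g(y_{j+i})\le\frac{\Vert y_j\Vert^2-\Vert y_{j+t}\Vert^2}{\kappa}\le\frac{\Vert Py_j\Vert^2}{\kappa}\le w_j\Vert Pr_0\Vert^2 .
\]
The sum over $j<k$ is at most $\sum_{\ell<tk}w_\ell\Vert Pr_0\Vert^2$, and we finish as in (IV).
\end{remark}

\begin{example} \label{ex1}
The bound $k\le K$ in (III) is stated in \cite{Kal} without the condition $K\ge1$. Take $A=H=I_2$, $t=2$ and $\Vert r_0\Vert=e\varepsilon$. Then $K=1/2$, but one step is needed.
\end{example}

Inequality (\ref{master}) does not require solvability. It therefore also gives a linear rate for the normal equation, and the minimum-norm property.

\begin{corollary} \label{cor}
Let $x_k$ be as in Theorem \ref{thm1}.

(1) Whether or not $Ax=b$ is solvable, $\Vert A^TAx_k-A^Tb\Vert\le q^{tk}\Vert A\Vert\,\Vert r_0\Vert$.

(2) Suppose $x_0\in\range(A^T)$, and either $B=A^T$ or $Ax=b$ is solvable. Then $x_k\in\range(A^T)$ and $\Vert x_k-x_*\Vert\le q^{tk}\Vert A^\dagger\Vert\,\Vert r_0\Vert$.
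\end{corollary}

\begin{proof}
(1): Apply (\ref{master}) to $A^Tr_k=A^TPr_k$.

(2): The increments in (\ref{step}) lie in $\range(A^T)$. This is clear if $B=A^T$. In the other case, $A$ is symmetric and every residual lies in $\range(A)$. Hence $x_k=A^\dagger Ax_k$, so $x_*-x_k=A^\dagger r_k=A^\dagger Pr_k$. Now apply (\ref{master}).
\end{proof}

\subsection{Termination of the Point-wise Orbit} \label{sec3.2}

The {\it minimal polynomial} of $r$ with respect to $H$ is the monic polynomial $p$ of least degree with $p(H)r=0$. Its degree is at most that of the minimal polynomial of $H$. The next theorem contains Theorem 12 of \cite{Kal}, with the correction explained in Example \ref{ex2}. Its first part gives parts (1)--(3) there, its second gives part (4), and together they give part (5). Since $b$ is arbitrary, so is $r$.

\begin{theorem} \label{thm2}
Let $r=b-Ax_0$. Suppose its minimal polynomial with respect to $H$ has degree $s$ and has $d$ distinct positive roots. Let $x(t)$ be obtained from $(x_0,r)$ by one step of order $t$.

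\medskip
\noindent (1) Let $t\ge d$; for instance, $t$ may be $s$ or the degree of the minimal polynomial of $H$. Then $F_t(r)=(I-P)b$. Thus $A^TF_t(r)=0$, and $x(t)$ solves the normal equation. Moreover, $F_t(r)=0$ if and only if $Ax=b$ is solvable, and in that case $Ax(t)=b$. If $B=A^T$ and $x_0\in\range(A^T)$, then $x(t)=x_*$.

\medskip
\noindent (2) Let $1\le t\le d$. Then $M_t(r)$ is invertible, so Cramer's rule applies to (\ref{aux}). Moreover,
\[
HF_{t-1}(r)\ne0,\qquad \Vert F_t(r)\Vert<\Vert F_{t-1}(r)\Vert,\qquad \alpha_{t,t}(r)\ne0 .
\]
\end{theorem}

\begin{proof}
Write $Pr=\sum_iu_i$, where the $u_i$ are eigenvectors of $H$ for distinct positive eigenvalues $\lambda_i$. For any polynomial $p$ we have the orthogonal sum
\[
p(H)r=p(0)(I-P)r+\sum_ip(\lambda_i)u_i .
\]
So the $\lambda_i$ are exactly the $d$ positive roots of the minimal polynomial of $r$. A nonzero polynomial of degree at most $d$ cannot vanish at all of $0,\lambda_1,\dots,\lambda_d$. Hence $Hr,\dots,H^dr$ are linearly independent. They therefore form a basis of $U=\spn\{u_1,\dots,u_d\}$, a space that contains $Pr$ and every $H^ir$ with $i\ge1$.

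\medskip
\noindent (1): We have $V_t(r)=r+U=(I-P)b+U$, and $(I-P)b$ is orthogonal to $U$. So $F_t(r)=(I-P)b$. The other claims follow because $F_t(r)=b-Ax(t)$, and because $x_*$ is the only solution of the normal equation in $\range(A^T)$.

\medskip
\noindent (2): The matrix $M_t(r)$ is the Gram matrix of the independent vectors $Hr,\dots,H^tr$, so it is invertible. The vector $HF_{t-1}(r)$ is a combination of these vectors in which $Hr$ has coefficient one, so it is nonzero. Hence $PF_{t-1}(r)\ne0$, and Lemma \ref{lem} with (\ref{split}) gives $\Vert F_t(r)\Vert<\Vert F_{t-1}(r)\Vert$. It follows that $F_t(r)\notin V_{t-1}(r)$, and so $\alpha_{t,t}(r)\ne0$.
\end{proof}

\begin{example} \label{ex2}
In \cite{Kal}, strict decrease is asserted whenever $F_{t-1}(r)\ne0$. For $A=H={\rm diag}(1,0)$ and $r=b=(1,1)^T$, however, $F_1(r)=F_2(r)=(0,1)^T$. Theorem \ref{thm2} shows that the decrease is strict exactly when $HF_{t-1}(r)\ne0$. For solvable systems the two conditions agree.
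\end{example}

\begin{remark}
The cost of a step is counted as in \cite{Kal}. Let $A$ have $N$ nonzero entries and no zero row or column, so that $m,n\le N$. A step of order $t$ uses $O(t)$ products with $A$ or $A^T$, $O(t)$ vector operations, and one elimination in (\ref{aux}). This is $O(tN+t^3)$ operations.

To find $s$ for $r\neq0$, extend the triangular factorization of $M_t(r)$ by one row and column at a time, at a cost of $O(N+t^2)$ each. The first zero pivot occurs at $t=d+1$. By the proof of Theorem \ref{thm2}, $s=d$ if $F_d(r)=0$, and $s=d+1$ otherwise. Thus $s$, $F_s(r)$ and an exact solution of the normal equation are found in $O(sN+s^3)$ operations.
\end{remark}

\section*{Final Remarks}

The proof is short because it follows $\Vert Pr\Vert$ rather than $\Vert r\Vert$, and compares consecutive orders rather than consecutive iterates. The first choice removes the distinction between solvable and unsolvable systems. The second lets one inequality serve for the orbit and for the point-wise orbit. The projector $P$ appears only in the analysis and is never computed.

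For an unsolvable system, \cite{Kal} obtains an iteration count logarithmic in $1/\varepsilon$ by switching the algorithm to the normal equation. Corollary \ref{cor} shows that, in exact arithmetic, the original iteration already achieves such a count, as the theory of singular Krylov methods \cite{BW,HS1} would suggest. Finally, for $t\ge2$ and $\kappa>1$ the factor $q^t$ is weaker than the classical Chebyshev bound \cite{Green}. That sharper estimate is not needed for any statement proved here.

\end{document}
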